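\documentclass[aps,amsmath,amssymb,nofootinbib]{revtex4}

\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{The First Blockage in a Circular Warehouse -- An exit problem for ordered random walks on a circle.}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
In Skufca's circular warehouse, $k$ workers take independent geometric strides around a loop of $n$ bins and may not pass. The long-run frequency of blockages is known. We ask how long the warehouse runs before its first blockage, and answer the question for all $2\le k<n$ and every pick probability in $(0,1)$. If the workers are relabeled cyclically at each step, the characteristic polynomial of the transition matrix between unblocked states is a product over the $k$-element sets of roots of one polynomial of degree $n$. The same roots give the generating function of the time to first blockage from any start, as a finite sum, and the limiting density of configurations given that no blockage has occurred. The decay rate is the unique solution of an equation involving one elementary integral. For a fixed pick probability and a fixed ratio $k/n$, we find the asymptotics of the two largest eigenvalue moduli. The conditioned warehouse then has a relaxation time proportional to $n$, with an explicit constant.
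\end{abstract}

\maketitle

\section{Introduction}

When vehicles share a single track, the average delay is only one measure of how much they interfere. An automated cart that runs up against another may trip a safety stop, and buses on a loop lose their schedule once one of them catches the bus ahead. In such systems we want to know how long the machinery runs undisturbed, and how the vehicles are spaced after a long run without incident. We study both matters in the circular warehouse of Skufca \cite{Skufca}, who found the stationary density of that model and the fraction of time steps on which a worker is blocked. Later work on order picking has treated other walking speeds and multiple picks \cite{GMS,HJP}, again through long-run averages. The time to the first blockage does not seem to have been considered.

{\bf Problem Statement.} A loop of $n$ bins holds $k$ workers at distinct bins, where $2\le k<n$. In each time step every worker walks forward and makes an independent Bernoulli trial at each bin, with success probability $s\in(0,1)$ and failure probability $q=1-s$. He stops at his first success, unless a stopped worker bars the way before then, in which case he is {\it blocked.} Let $T$ be the first time step in which some worker is blocked. Our goal is to {\it find the distribution of $T$, the rate at which its tail decays, and the spacing of the workers given that $T$ has not yet arrived.}

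The decay rate has the simplest answer. From any start, $\mathbb P[T>t]$ is asymptotic to a constant times $\mu^t$, where $\mu$ is the only positive solution of
\be
\label{emain}
\int_0^\pi \log\Big(q^n+\frac{s^k\,\psi(\theta)}{\mu}\Big)\,d\theta=0,
\qquad
\psi(\theta)=\frac{\sin^n\theta}{\sin^k(\rho\theta)\,\sin^{n-k}((1-\rho)\theta)},
\qquad \rho=\frac kn .
\ee
This comes from a product formula that locates every eigenvalue of the problem. We also obtain the generating function of $T$ and, for fixed $s$ and $\rho$, the asymptotic spectral gap.

Until time $T$ the workers are ordered random walks. These have been studied on the line \cite{EK,DW}, with exact formulas for exponential steps \cite{DF}. On a circle, the reflection principle solves the exit problem for Brownian motions \cite{HW} and for walks that cannot jump over one another \cite{Grabiner}. Geometric strides can overshoot. Their blockage-free histories are cylindric partitions, which Gessel and Krattenthaler \cite{GK} count by a multiple sum of determinants. That sum does not display the eigenvalues.

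The determinants we use are the Bethe eigenfunctions of the totally asymmetric exclusion process on a ring \cite{GS,MS}. In that theory one chooses $k$ roots of a polynomial containing an auxiliary constant, and the eigenvalue is a further function of the chosen roots \cite{DL,BL,Prolhac,IM}. Our starting observation is that, for the warehouse between blockages, {\it the auxiliary constant is itself the eigenvalue.} In particular, the expansion of \eqref{emain} in powers of $1/\mu$ is the series by which Derrida and Lebowitz \cite{DL} fix their auxiliary constant. The observation gives the characteristic polynomial and the resolvent, and it lets us prove which eigenvalues are the two largest.

The paper proceeds as follows. In \S\ref{slabel} we invert one time step, and in \S\ref{seigen} we find the eigenvalues. In \S\ref{slaw} we obtain the distribution of $T$. We prove \eqref{emain} in \S\ref{srate} and treat large warehouses in \S\ref{slarge}.

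\section{Labeling Positions and Inverting a Time Step. \label{slabel}}

We unroll the loop onto the integers. A {\it placement} is a strictly increasing sequence of integers $p=(p_i)_{i\in\mathbb Z}$ with $p_{i+k}=p_i+n$, and we write $|p|=p_1+\dots+p_k$. As in \cite{Skufca}, its {\it configuration} is the vector $X=(x_1,\dots,x_k)$ of distances $x_i=p_{i+1}-p_i$. There are $C=\binom{n-1}{k-1}$ configurations. A function of configurations is the same thing as a function of placements that is unchanged when $p$ is replaced by $p+1=(p_i+1)$.

Let $F_i$ be the number of failures that worker $i$ would have before a success if nobody were in the way. The $F_i$ are independent, with $\mathbb P[F_i=m]=sq^m$. A step is free of blockages exactly when the targets $p_i+F_i+1$ again form a placement. The common shift by $1$ does not change the configuration, so we drop it. The blockage-free steps are then described by
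\be
\label{eU}
(Uf)(p)=\sum_{p'\ge p}s^kq^{|p'|-|p|}f(p'),
\ee
where $p'$ runs over the placements with $p'_i\ge p_i$ for all $i$. On configurations, $U$ is Skufca's transition matrix between unblocked states. Its entries are $s^kq^{l_{XY}}/(1-q^k)$, where $l_{XY}$ is the distance from $X$ to $Y$ in his rearrangement digraph. Starting from $X$, we have
\[
\mathbb P_X[T>t]=\sum_Y (U^t)_{XY}.
\]
The entries of $U$ are positive and its row sums are less than $1$. By the Perron--Frobenius theorem, its spectral radius $\mu<1$ is a simple eigenvalue.

{\bf Relabeling the workers.} Let $(Rf)(p)=f(p^+)$, where $p^+_i=p_{i+1}$, and note that $|p^+|=|p|+n$. On configurations, $R$ is a permutation matrix that commutes with $U$ and satisfies $R^k=\Id$. We will work with
\[
V=RU .
\]
The matrices $V^t$ and $U^t$ have the same row sums, and $V^k=U^k$. The eigenvalues of $V$ therefore differ from those of $U$ only by $k$th roots of unity.

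{\bf The inverse matrix.} Let $A(p)=\{i\in\{1,\dots,k\}:x_i\ge2\}$ be the set of workers with an empty bin ahead. It is nonempty because $n>k$. For $A\subseteq A(p)$, let $p+1_A$ be the placement obtained by advancing the workers in $A$ by one bin. Define
\be
\label{eD}
(Df)(p)=s^{-k}\sum_{A\subseteq A(p)}(-q)^{|A|}f(p+1_A).
\ee

\begin{lemma}\label{linv} On functions of configurations, $D=U^{-1}$. \end{lemma}

\noindent{\bf Proof of lemma.} The coefficient of $f(p')$ in $(DUf)(p)$ is zero unless $p'\ge p$. In that case it is $q^{|p'|-|p|}\sum_A(-1)^{|A|}$, summed over the subsets of $\{i\in A(p):p'_i>p_i\}$. It suffices to show that this set is nonempty when $p'\neq p$. Choose $i$ with $p'_i>p_i$. If $x_i=1$, then $p'_{i+1}>p'_i\ge p_{i+1}$, so the next worker has also moved. Continuing forward, we reach a member of $A(p)$ who has moved. $\Box$

\section{Eigenvalues for the Unblocked States \label{seigen}}

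For a complex number $\lambda$, let $u_1,\dots,u_n$ be the roots of
\be
\label{echi}
s^ku^n+(-1)^k\lambda\,(1-qu)^k=0 .
\ee
If $\lambda\ne0$, no root is $0$ or $1/q$. In terms of the generating function $w(u)=s/(1-qu)$ of $F_i$, the equation then reads
\be
\label ew
u^nw(u)^k=(-1)^{k-1}\lambda .
\ee
Put $w_j=w(u_j)$ and
\[
\nu_j=n+\frac{kqu_j}{1-qu_j},
\]
which is the value of $u\frac{d}{du}\log(u^nw^k)$ at $u_j$. A repeated root has $\nu_j=0$, and this happens only for
\be
\label{eexc}
\lambda=-\frac{s^k}{q^n}\,\frac{n^n}{k^k(n-k)^{n-k}} .
\ee
We call every other nonzero $\lambda$ {\it regular.} Throughout, $I$ ranges over the $k$-element subsets of $\{1,\dots,n\}$, and $u_I=\prod_{j\in I}u_j$, $w_I=\prod_{j\in I}w_j$. For regular $\lambda$, define
\be
\label{ef}
f_I(p)=\det\big[u_j^{\,p_i}\,w_j^{\,i}\big]_{1\le i\le k,\ j\in I}.
\ee

\begin{lemma}\label{ldet} For regular $\lambda$, the functions $f_I$ are linearly independent, and
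\[
f_I(p+1)=u_If_I(p),\qquad Rf_I=\lambda Df_I .
\]
\end{lemma}

\noindent{\bf Proof of lemma.} The first identity is clear. We prove the second by computing both sides.

The determinant $w_If_I(p^+)$ has rows $(u_j^{p_i}w_j^i)_j$ for $i=2,\dots,k+1$. By \eqref{echi}, the last of these is $(-1)^{k-1}\lambda$ times the row for $i=1$. Moving it to the top cancels the sign, so $Rf_I=\lambda w_I^{-1}f_I$.

The determinant $w_I^{-1}f_I(p)$ has rows
\[
b_i=\big(u_j^{p_i}w_j^{i-1}\big)_j=s^{-1}\big((u_j^{p_i}-qu_j^{p_i+1})\,w_j^i\big)_j ,\qquad i=1,\dots,k,
\]
and $b_{k+1}$ is a multiple of $b_1$. If $x_i=1$, the subtracted term in $b_i$ is $(q/s)b_{i+1}$. We remove all such terms at once by adding $(q/s)b_{i+1}$ to $b_i$ for each $i\notin A(p)$. This operation has determinant $1$, since $A(p)$ is nonempty and so the additions do not close up into a cycle. Expanding the remaining rows by linearity gives \eqref{eD}. Thus $Df_I=w_I^{-1}f_I$.

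For independence, we use only the placements with $0\le p_1<\dots<p_k\le n-1$. Up to a nonzero factor that does not depend on $p$, $f_I(p)$ equals $\det[u_j^{p_i}(1-qu_j)^{k-i}]$. The polynomial in row $i$ has lowest term $u^{p_i}$ and degree $p_i+k-i\le n-1$. So this determinant is $\det[u_j^{p_i}]$ plus a combination of the determinants $\det[u_j^{p'_i}]$ with $p'$ in the same range and $|p'|>|p|$. The coefficients do not depend on $I$. Finally, the $k\times k$ minors $\det[u_j^{p_i}]$ of an invertible Vandermonde matrix form an invertible matrix. $\Box$

\vspace{.1in}
If $u_I=1$, then $f_I$ is a function of configurations, and the two lemmas give $Vf_I=\lambda f_I$. We now show that this accounts for every eigenvalue.

\begin{theorem}\label{tchar} For every complex $\lambda$,
\be
\label{echar}
\det\big(\Id-\lambda V^{-1}\big)=\prod_{I}\,(1-u_I).
\ee
In particular, $\lambda$ is an eigenvalue of $V$ if and only if some $k$ of the $n$ roots of \eqref{echi} have product $1$.
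\end{theorem}

\noindent{\bf Proof of theorem.} By continuity we may take $\lambda$ regular. We introduce a variable $\xi\neq0$ to keep track of the distance traveled. If $f(p)=\xi^{|p|}g(X)$, then
\[
(R-\lambda D)f=\xi^{|p|}M(\xi)g,\qquad M(\xi)=\xi^nR-\lambda D(\xi),
\]
where the $C\times C$ matrix $D(\xi)$ is given by \eqref{eD} with $(-q\xi)^{|A|}$ in place of $(-q)^{|A|}$. Since $D(\xi)$ has degree at most $k<n$, the polynomial $\det M(\xi)/\det R$ is monic of degree $nC=k\binom nk$.

Whenever $\xi^k=u_I$, Lemma \ref{ldet} shows that $\xi^{-|p|}f_I(p)$ is a function of configurations in the kernel of $M(\xi)$. For a given $\xi$ these functions are independent. So $\det M$ vanishes at $\xi$ to order at least the number of sets $I$ with $u_I=\xi^k$. This accounts for all $k\binom nk$ zeros, and hence
\[
\det M(\xi)/\det R=\prod_I(\xi^k-u_I).
\]
Setting $\xi=1$ gives \eqref{echar}, because $R^{-1}D=V^{-1}$. $\Box$

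\vspace{.1in}
\noindent{\bf Example.} Let $k=2$ and $n=3$, and put $m=\lambda/s^2$. The roots of $u^3+m(1-qu)^2$ satisfy
\[
(1-u_1u_2)(1-u_1u_3)(1-u_2u_3)=(1+mq)^2-m^2 .
\]
This vanishes at $\lambda=s$ and $\lambda=-s^2/(1+q)$, which are the eigenvalues of $V=\frac{s^2}{1-q^2}\left(\begin{smallmatrix}q&1\\1&q\end{smallmatrix}\right)$.

\section{Distribution of the Time to First Blockage \label{slaw}}

We now invert $D-\lambda^{-1}R$, using the functions $f_I$ that it annihilates. For regular $\lambda$, define
\be
\label{eg}
g_I(p)=\frac{\det\big[u_j^{-p_i}\,w_j^{\,1-i}\big]_{1\le i\le k,\ j\in I}}{\prod_{j\in I}\nu_j},
\qquad
H(p,p')=\sum_If_I(p)\,g_I(p').
\ee
The expansion in the next proof is of the kind used in \cite{GK,BL}.

\begin{lemma}\label{lorth} Suppose that $-n<|p'|-|p|\le0$. Then $H(p,p')=s^k$ if $p'=p$, and $H(p,p')=0$ otherwise. \end{lemma}

\noindent{\bf Proof of lemma.} By the Cauchy--Binet formula, $H(p,p')$ is the determinant of the $k\times k$ matrix with entries
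\[
H_{ab}=\sum_{j=1}^n u_j^{\,p_a-p'_b}\,w_j^{\,a-b+1}/\nu_j .
\]
For all integers $a,b$, let $\Phi_{ab}(u)=u^{p_a-p'_b-1}w^{a-b+1}$, and let $K(a,b)$ be its residue at $0$. Put $\epsilon=(-1)^{k-1}/\lambda$ and $\Omega=u^nw^k$, so that $\Omega\,\Phi_{ab}=\Phi_{a+k,b}$.

The residues of $\Phi_{ab}/(1-\epsilon\Omega)$ at the roots $u_j$ add up to $-H_{ab}$. So $H_{ab}$ is the sum of its residues at $0$, $1/q$ and $\infty$. At $0$ we expand $1/(1-\epsilon\Omega)$ as $\sum_{m\ge0}(\epsilon\Omega)^m$. At the other two points $\Omega$ has a pole, and we expand it as $-\sum_{m<0}(\epsilon\Omega)^m$. The three residues of each $\Phi_{a+km,b}$ add up to zero, and we are left with the finite sum
\[
H_{ab}=\sum_{m\in\mathbb Z}\epsilon^mK(a+km,b).
\]

Hence $H(p,p')$ is a sum of terms $\pm\epsilon^t\prod_{b=1}^kK(a_b,b)$, where the integers $a_1,\dots,a_k$ are distinct modulo $k$ and $\sum_b(a_b-b)=kt$. We have $\sum_bp_{a_b}=|p|+nt$. Extend $b\mapsto a_b$ to a bijection of $\mathbb Z$ by $a_{b+k}=a_b+k$. Now $K(a,b)$ is the coefficient of $u^{p'_b-p_a}$ in the power series $w^{a-b+1}$, which is a polynomial of degree $b-a-1$ when $a<b$. A nonzero term therefore satisfies, for every integer $b$,
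\begin{enumerate}
\item $p'_b\ge p_{a_b}$, and
\item $p'_b\le p_{a_b}+b-a_b-1$ if $a_b<b$.
\end{enumerate}
Summing (1) gives $nt\le|p'|-|p|\le0$. If $t=0$, equality holds throughout (1). Then $b\mapsto a_b$ is increasing, so it is the identity. In that case $p'=p$, and the term is $w(0)^k=s^k$.

It remains to rule out $t<0$. Suppose that $a_d\ge d$ for some $d$, and let $b>d$. By (1),
\[
p'_b\ge p'_d+b-d\ge p_d+b-d .
\]
If $a_b\le d$, then (2) would give $p'_b\le p_d+b-d-1$. So $a_{d+1},\dots,a_{d+k}$ are distinct integers greater than $d$, and $t\ge0$. Thus $t<0$ forces $a_b<b$ for every $b$. Summing (2) then gives $|p'|-|p|\le(n-k)t-k\le-n$, contrary to our assumption. $\Box$

\vspace{.1in}
From now on, $f_I(X)$ and $g_I(X)$ denote the values at the unique placement of $X$ with $0\le|p|<k$.

\begin{theorem}\label{tlaw} If $\lambda$ is regular and $|\lambda|>\mu$, then
\be
\label{egreen}
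\sum_{t\ge0}\lambda^{-t}\,(V^tU)_{XY}=\sum_I\frac{f_I(X)\,g_I(Y)}{1-u_I^{-1}},
\ee
and consequently
\be
\label{elaw}
\sum_{t\ge0}\lambda^{-t}\,\mathbb P_X[T>t+1]=\sum_I\frac{f_I(X)}{1-u_I^{-1}}\sum_Yg_I(Y).
\ee
The expected time to first blockage is $1$ plus the value of \eqref{elaw} at $\lambda=1$.
\end{theorem}

\noindent{\bf Proof of theorem.} The left side of \eqref{egreen} is an entry of $(D-\lambda^{-1}R)^{-1}$. The right side is symmetric in the roots, so it is also a rational function of $\lambda$, and its denominators are nonzero by Theorem \ref{tchar}. We may therefore assume that $|\lambda|$ is large. Then $k$ roots are close to $1/q$ and the rest are large, so every $|u_I|>1$.

Let $H^+(p,p')$ equal $H(p,p')$ if $|p'|\ge|p|$, and zero otherwise. By Lemma \ref{lorth}, $H^+=H$ whenever $|p'|-|p|>-n$. Apply $D-\lambda^{-1}R$ to $H^+$ in the variable $p$, and recall that $D$ and $R$ raise $|p|$ by at most $n$. If $|p'|>|p|$, we may replace $H^+$ by $H$, and the result is zero by Lemma \ref{ldet}. If $|p'|\le|p|$, only the term $A=\emptyset$ of \eqref{eD} can contribute. By Lemma \ref{lorth} it is $1$ for $p=p'$ and zero otherwise.

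Now sum $H^+(p,p')$ over all placements $p'$ of $Y$. The sum converges, because $g_I(p'+m)=u_I^{-m}g_I(p')$. It depends only on the configuration of $p$, because $H^+(p+1,p'+1)=H^+(p,p')$. So it is column $Y$ of $(D-\lambda^{-1}R)^{-1}$. Take $0\le|p|,|p'|<k$. Then $H^+(p,p'+m)$ is zero for $m<0$ and equals $H(p,p'+m)$ for $m\ge0$. Summing the geometric series gives \eqref{egreen}, and summing over $Y$ gives \eqref{elaw}. $\Box$

\section{Calculating the Decay Rate. \label{srate}}

To find $\mu$, we must decide which factor of \eqref{echar} vanishes there. Put $z=qu$ and $c=\lambda q^n/s^k$. Equation \eqref{echi} becomes
\be
\label{ez}
z^n+c\,(z-1)^k=0 .
\ee

{\bf A curve that separates the roots.} Let $\Gamma$ be the curve
\be
\label{ecurve}
z_\theta=e^{i\rho\theta}\frac{\sin\theta}{\sin((1-\rho)\theta)}
=1+e^{i\theta}\frac{\sin(\rho\theta)}{\sin((1-\rho)\theta)},\qquad -\pi\le\theta\le\pi .
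\ee
The second form shows that $\Gamma$ is a simple closed curve, star-shaped about $1$ and symmetric in the real axis. It meets that axis at $0$ and $1/(1-\rho)$. Using one form for $z_\theta$ and the other for $z_\theta-1$, we find
\[
\frac{z_\theta^n}{(z_\theta-1)^k}=\psi(\theta)\ge0 .
\]
(The function $\psi$ is familiar from integral representations of one-sided stable laws \cite{Kanter}.)

\begin{lemma}\label{lcurve} Let $\lambda>0$. Exactly $k$ roots of \eqref{ez} lie inside $\Gamma$, and they have strictly smaller modulus than the others. If $J$ is their index set, then
\be
\label{eprod}
u_J=\exp\Big(-\frac\rho\pi\int_0^\pi\log\Big(q^n+\frac{s^k\psi(\theta)}{\lambda}\Big)d\theta\Big).
\ee
\end{lemma}

\noindent{\bf Proof of lemma.} The function $E(z)=1+z^n/(c(z-1)^k)$ is real and at least $1$ on $\Gamma$. By the argument principle it has as many zeros as poles inside, namely $k$.

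By \eqref{ez}, two roots of equal modulus are equally far from $1$. They are therefore equal or conjugate, and lie on the same side of $\Gamma$. For large $c$ the inner roots are near $1$ and the outer roots are large. By continuity, the inner roots have the smaller moduli for all $c>0$.

The principal logarithm is analytic inside $\Gamma$. The product $(\log z)E'/E$ is continuous up to the boundary point $0$, where $E'=O(z^{n-1})$. The residue theorem and an integration by parts give
\[
\sum_{j\in J}\log z_j=\frac1{2\pi i}\oint_\Gamma\log z\,\frac{E'}{E}\,dz
=-\frac1{2\pi i}\int_{-\pi}^{\pi}\log\Big(1+\frac{\psi(\theta)}c\Big)\,d\log z_\theta .
\]
Here $\log z_\theta=\log|z_\theta|+i\rho\theta$. The first part contributes nothing, since $|z_\theta|$ and $\psi$ are even. The second part gives \eqref{eprod}, because $u_J=q^{-k}\prod_{j\in J}z_j$. $\Box$

\begin{theorem}\label{trate} The decay rate $\mu$ is the only positive solution of \eqref{emain}. Take $\lambda=\mu$, and let $J$ index the $k$ roots of smallest modulus. Then
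\be
\label{eyaglom}
\lim_{t\to\infty}\mu^{-t}(U^t)_{XY}=\frac{f_J(X)\,g_J(Y)}{\mu\sum_{j\in J}1/\nu_j}.
\ee
Given $T>t$, the density of the configuration at time $t$ converges to $g_J(Y)/\sum_{Y'}g_J(Y')$ from every start.
\end{theorem}

\noindent{\bf Proof of theorem.} By \eqref{eprod}, $u_J$ increases strictly from $0$ to $q^{-k}$ as $\lambda$ runs through the positive reals. It equals $1$ at just one point $\lambda_*$, which is the solution of \eqref{emain}. By Theorem \ref{tchar}, $\lambda_*$ is an eigenvalue of $V$. No larger real $\lambda$ is an eigenvalue, since there $|u_I|\ge u_J>1$ for all $I$. The spectral radius of the positive matrix $V$ is its largest real eigenvalue, so $\lambda_*=\mu$.

The powers of $U/\mu$ and of $V/\mu$ converge, and since $U^k=V^k$ they have the same positive limit $\Pi$. Multiply \eqref{egreen} by $1-\mu/\lambda$ and let $\lambda\downarrow\mu$. The left side tends to $\mu\Pi_{XY}$. On the right only $I=J$ survives, since the other $|u_I|$ exceed $1$. Differentiating \eqref{echi} shows that $d\log u_J/d\log\lambda=\sum_{j\in J}1/\nu_j$, and this is positive by \eqref{eprod}. We obtain \eqref{eyaglom}, and the last statement follows by normalizing. $\Box$

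\vspace{.1in}
\noindent{\bf Example.} Let $k=2$, $n=4$ and $s=\frac12$. Then $\psi=16\cos^4(\theta/2)$, and the solution of \eqref{emain} is $\mu\approx0.6144$. Directly, $U$ is the $3\times3$ matrix $\frac13[2^{-|i-j|}]$, whose largest eigenvalue is $(9+\sqrt{33})/24$.
\vspace{.1in}

{\bf Unequal workers.} Suppose that worker $i$ has his own probabilities $s_i\in(0,1)$ and $q_i=1-s_i$. Let $q$ be the geometric mean of the $q_i$, and let $s=1-q$. The function $\prod_{i=1}^k(q_i/q)^{p_i}$ depends only on the configuration. Conjugating by it turns the new blockage-free matrix into $s^{-k}(\prod_is_i)U$. The decay rate is therefore given by \eqref{emain} with $s^k$ replaced by $\prod_is_i$. In particular, it does not depend on the order of the workers.

\section{Large Warehouses \label{slarge}}

\subsection{A fixed density of workers.}

Let $\mu_2$ be the largest modulus of an eigenvalue of $U$ other than $\mu$. It is the same for $V$. The ratio $\mu_2/\mu$ is the rate of convergence of the matrices in \eqref{eyaglom}, so $1/\log(\mu/\mu_2)$ is the relaxation time of the conditioned warehouse.

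The function $\Psi=\frac1n\log\psi$ depends only on $\rho$. Writing $\eta(x)=x\cot x$, which decreases on $(0,\pi)$, we have
\[
\theta\,\Psi'(\theta)=\eta(\theta)-\rho\,\eta(\rho\theta)-(1-\rho)\,\eta((1-\rho)\theta)<0 .
\]
So $\Psi$ decreases from $\Psi(0)=-\rho\log\rho-(1-\rho)\log(1-\rho)$ to $-\infty$. Hence there is exactly one $\theta_0\in(0,\pi)$ with
\be
\label{etheta}
\int_0^{\theta_0}\big(\Psi(\theta)-\Psi(\theta_0)\big)\,d\theta=-\pi\log q .
\ee
Put
\[
\gamma=\log q-\rho\log s-\Psi(\theta_0),\qquad
\kappa=\frac{2\pi^2}{\theta_0\,|\Psi'(\theta_0)|}.
\]

\begin{theorem}\label{tgap} Fix $s$ and a rational $\rho\in(0,1)$, and let $n\to\infty$ with $k=\rho n$. Then
\[
\log\mu=-\gamma n+\frac{\kappa}{12n}+o\Big(\frac1n\Big),
\qquad
\log\frac{\mu}{\mu_2}=\frac\kappa n+o\Big(\frac1n\Big).
\]
\end{theorem}

The integral of $\Psi$ is a sum of three Lobachevsky functions, as in the entropy of lozenge tilings \cite{CKP}. The order $1/n$ and the ratio $1/12$ are what conformal invariance predicts for exclusion processes conditioned on a high current \cite{KS}. The proof uses neither fact. After estimating $\mu$, we label the roots, exhibit an eigenvalue at the stated distance from $\mu$, and use Theorem \ref{tchar} to exclude any closer one.

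{\bf The largest eigenvalue.} Write $\mu q^n/s^k=e^{ny_n}$ and $y_0=\Psi(\theta_0)$. Equation \eqref{emain} says that
\[
\int_0^\pi\max(\Psi-y_n,0)\,d\theta+\frac1n\int_0^\pi\log\big(1+e^{-n|\Psi-y_n|}\big)\,d\theta=-\pi\log q .
\]
The second term is $O(1/n)$, so $y_n\to y_0$ by \eqref{etheta}. Away from $\theta_0$ its integrand is exponentially small. Near $\theta_0$ we substitute $x=n(\Psi-y_n)$ and use $\int_{\mathbb R}\log(1+e^{-|x|})dx=\pi^2/6$. The second term is then $(\pi^2/6+o(1))/(n^2|\Psi'(\theta_0)|)$. The first term, as a function of $y_n$, has derivative $-\theta_0$ at $y_0$. Hence $y_n-y_0=(\kappa/12+o(1))/n^2$, which is the first assertion.

{\bf Labeling the roots.} Lagrange inversion solves $z=v(1-z)^\rho$ by the series
\[
z(v)=\sum_{m\ge1}\frac{(-1)^{m-1}}m\binom{\rho m}{m-1}v^m .
\]
By the reflection formula for the gamma function and Stirling's formula, the coefficients have modulus at most $e^{-\Psi(0)m+o(m)}$. So the series converges for $|v|<e^{\Psi(0)}$. The numbers $z(\omega v)$ with $\omega^n=1$ are the $n$ roots of \eqref{ez} for $c=(-1)^{k-1}v^n$. This factorization is clear for small $v$, and it persists throughout the disc by analytic continuation. The exceptional value \eqref{eexc} has $|c|=e^{n\Psi(0)}$, so for $v\ne0$ the roots are distinct. As they also differ from $0$ and $1$, the function $z(v)$ is injective.

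For $\re y<\Psi(0)$, let $Z(y)=\log z(e^y)$, using the branch that is real for real $y$. We need two properties of $Z$.
\begin{enumerate}
\item For real $y$, the even function $\tau\mapsto\re Z(y+i\tau)$ increases strictly on $[0,\pi]$. Indeed, on a circle $|v|=e^y$, two values of $z$ with equal modulus are equally far from $1$, and so are equal or conjugate. By injectivity the function is strictly monotone. It increases because $0<z<1$ at $\tau=0$, where $|z|<e^y$, while $z<0$ at $\tau=\pi$, where $|z|>e^y$.
\item For $0<\theta<\pi$ we have $Z(\Psi(\theta)+i\pi\rho)=\log z_\theta$. For $\theta$ near $\pi$ this follows from \eqref{ecurve}, which gives $z_\theta(1-z_\theta)^{-\rho}=e^{\Psi(\theta)+i\pi\rho}$. Both sides are real analytic in $\theta$.
\end{enumerate}
Taking imaginary parts in (2) and differentiating, we get
\[
\alpha:=\im Z(y_0+i\pi\rho)=\rho\theta_0\in(0,\pi),\qquad
\beta:=-\im Z'(y_0+i\pi\rho)=\frac{\rho}{|\Psi'(\theta_0)|}>0 .
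\]
Thus $\kappa=2\pi^2\beta/\alpha$, and $\beta$ is the slope of the function in (1) at $y=y_0$, $\tau=\pi\rho$.

Now let $\lambda=\mu e^\zeta$, with $\zeta$ bounded and $n$ large. The roots of \eqref{ez} have logarithms
\[
Z_m=Z\Big(y_n+\frac{\zeta+2\pi im}n\Big),\qquad m\in\tfrac{k-1}2+\mathbb Z\pmod n .
\]
By Theorem \ref{tchar}, $\lambda$ is an eigenvalue of $V$ exactly when some set $I$ of $k$ labels satisfies
\be
\label{econd}
\sum_{m\in I}Z_m-k\log q\in2\pi i\,\mathbb Z .
\ee
Let $B$ be the block of labels $|m|\le(k-1)/2$, and let $S(\zeta)=\sum_{m\in B}Z_m-k\log q$. At $\zeta=0$ the block consists of the $k$ smallest roots, by (1), and the sum is real. So $S(0)=0$. The midpoint rule gives
\[
S'(\zeta)=\frac{Z(y_n+\zeta/n+i\pi\rho)-Z(y_n+\zeta/n-i\pi\rho)}{2\pi i}+O(n^{-2}).
\]
Therefore, with real numbers $\alpha_n\to\alpha$,
\be
\label{eS}
S(\zeta)=\frac{\alpha_n\zeta}\pi-\frac{\beta\zeta^2}{2\pi n}+o\Big(\frac{|\zeta|}n\Big).
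\ee

{\bf A second eigenvalue.} Form $I$ from $B$ by replacing the label $(k-1)/2$ with $(k+1)/2$, and put $\zeta=\xi/n$. Then $n$ times the left side of \eqref{econd} converges, locally uniformly in $\xi$, to $\alpha\xi/\pi+2\pi iZ'(y_0+i\pi\rho)$. This limit has a zero with real part $-\kappa$. By Hurwitz's theorem, $V$ has an eigenvalue of modulus $\mu e^{-(\kappa+o(1))/n}$.

{\bf Excluding a closer eigenvalue.} Suppose that for some $\delta>0$ and infinitely many $n$ there is an eigenvalue $\lambda=\mu e^\zeta\neq\mu$ with
\[
\zeta=-x/n+i\pi\varphi,\qquad 0\le x\le\kappa-\delta,\qquad|\varphi|\le1 .
\]
Let $I$ satisfy \eqref{econd}. Put $L(\tau)=\re Z(y_n-x/n^2+i\tau)$, and choose the labels so that $\tau_m=\pi(\varphi+2m)/n$ lies in $[-\pi,\pi]$. Then $|\tau_m|\le\pi\rho$ on $B$, and $|\tau_m|\ge\pi\rho$ off $B$. Since $I$ and $B$ have the same size, the real part of \eqref{econd} reads
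\be
\label{ecost}
\re S(\zeta)+\sum_{m\in I\triangle B}\big|L(\tau_m)-L(\pi\rho)\big|=0 .
\ee
The first term is $O(1/n)$ by \eqref{eS}. The function $L$ is even, monotone on $[0,\pi]$, and has slope at least $\beta/2$ on a fixed neighborhood of $\pi\rho$. So every label in $I\triangle B$ lies a bounded distance from an end of $B$.

Write the added labels as $\pm(k+j)/2$ and the removed labels as $\pm(k-j)/2$, with $j$ odd and positive. Pass to a subsequence on which this pattern is fixed and $x$ and $\varphi$ converge. Let $N$ be the sum of all the offsets $j$. Let $d$ be the net number of labels gained at the upper end, so that $d$ are lost at the lower end. Each end has at least $|d|$ distinct odd offsets, and hence $N\ge2d^2$.

The distance from $|\tau_m|$ to $\pi\rho$ is $\pi(j+\varphi)/n$ for a label added at the upper end or removed at the lower end. It is $\pi(j-\varphi)/n$ in the other two cases. Multiplying \eqref{ecost} by $n$ and passing to the limit, we get $-\alpha x/\pi+\pi\beta\varphi^2/2+\pi\beta(N+2d\varphi)=0$. That is,
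\be
\label{ex}
x=\frac\kappa4\big(\varphi^2+4d\varphi+2N\big)\ge\frac\kappa4(\varphi+2d)^2 .
\ee
The imaginary part of \eqref{econd} gives $\alpha(\varphi+2d)\in2\pi\mathbb Z$. Since $x<\kappa$ and $\alpha<\pi$, we must have $\varphi+2d=0$, and so $d=\varphi=0$. Now \eqref{ex} gives $N<2$, which means that $I=B$. Finally, $S(\zeta)=\zeta(\alpha/\pi+o(1))$ lies in $2\pi i\mathbb Z$ while $\zeta\to0$. So $\zeta=0$ for large $n$, contrary to $\lambda\ne\mu$. This completes the proof of Theorem \ref{tgap}. $\Box$

\subsection{A low density of workers.}

For fixed $k$, the leading term in the next result is the rate for Brownian motions on a circle \cite{HW}. The exact solution shows that this rate holds whenever $k=o(n)$, and that overshoots lengthen the loop by $q/s$ bins per worker.

\begin{theorem}\label{tlow} Fix $s$. As $k/n\to0$, uniformly in $k\ge2$,
\[
-\log\mu=\frac{\pi^2q\,k(k^2-1)}{6\,(sn+qk)^2}\,\Big(1+O\big(k^2/n^2\big)\Big).
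\]
\end{theorem}

\noindent{\bf Proof of theorem.} Let $\ell(\xi)=\log w(e^\xi)=(q/s)\xi+\sigma^2\xi^2/2+\cdots$, where $\sigma^2=q/s^2$. For small $\rho$, the contraction principle solves $\xi+\rho\ell(\xi)=y$ analytically on a fixed small disc about $y=0$, with $\xi(y)-y=O(\rho)$. Put $b=1+\rho q/s$. By Cauchy's estimates,
\[
\xi(y)=\frac yb-\frac{\rho\sigma^2}{2b^3}\,y^2+a_3y^3+O(\rho|y|^4),\qquad a_3=O(\rho).
\]

Let $\lambda=e^{nx}$, with $x$ real and $|x|\le\rho^2$. For $m=-\frac{k-1}2,\dots,\frac{k-1}2$, put $y_m=x+2\pi im/n$. The numbers $e^{\xi(y_m)}$ are $k$ distinct roots of \eqref{echi}, and we claim that they are the roots indexed by $J$. Along the path $z=qe^{\xi(x+i\tau)}$, $|\tau|<\pi\rho$, we have $\arg z-\rho\arg(1-z)=\tau$. At the nonreal points of $\Gamma$ this quantity is $\pm\pi\rho$. The path stays near $q$ and meets the interval $(0,1)$, so it lies inside $\Gamma$, as claimed.

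The mean of $(2\pi m/n)^2$ is $v=\pi^2(k^2-1)/(3n^2)$, which is of order $\rho^2$. Odd powers of $m$ cancel, and so
\[
\frac1k\log u_J=\frac1k\sum_m\xi(y_m)=\frac xb+\frac{\rho\sigma^2v}{2b^3}+O(\rho^5).
\]
For small $\rho$ this changes sign on $|x|\le\rho^2$. Its zero is $x=-\rho\sigma^2v/(2b^2)+O(\rho^5)$, and there $nx=\log\mu$ by Theorem \ref{trate}. $\Box$

\section{Conclusion}

We have studied the time that the circular warehouse runs before its first blockage. Once the workers are relabeled at each step, the eigenvalue of the blockage-free matrix enters a single polynomial equation as a coefficient. The characteristic polynomial and the resolvent are then symmetric functions of the roots of that equation. A curve that separates the $k$ smallest roots from the rest gives the decay rate and the conditional density. Because the product formula lists every eigenvalue, it also gives the relaxation time at fixed density.

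The generating function \eqref{elaw} still contains a sum over final configurations, for which we have no closed form. Our method also uses the equality of the bins in an essential way. If the pick probability varies from bin to bin, the distances between workers no longer form a Markov chain, and we do not know the decay rate.

\end{document}
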